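\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{alg}[dfn]{Algorithm}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Tseng's Splitting Algorithm Need Not Converge for Linear
Monotone Inclusions in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a Hilbert space, Tseng's splitting algorithm with a constant admissible
step-size converges strongly whenever the two operators are linear. We ask
whether this remains true in 2-uniformly convex and uniformly smooth Banach
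spaces, and show that it does not. For each $1<p<2$ we give an explicit
compact skew operator from $\ell_p$ to its dual for which, whatever the
admissible step-sizes, some orbit stays away from the solution set. In
$L_p[0,1]$ even weak convergence fails for a linear problem. Strong
convergence does hold when the sum of the operators is angle-bounded, and
the exponent in this condition is sharp. The results also cover the
proximal point algorithm, and mirror-prox for bilinear games.
\end{abstract}

\section{Introduction}
\noindent
Let $E$ be a real Banach space with dual $E^*$ and normalized duality
mapping $J$. Given a monotone Lipschitz operator $A:E\to E^*$ and a maximal
monotone operator $B:E\to2^{E^*}$, we seek $x\in E$ with
\begin{equation}\label{incl}
0\in(A+B)x,
\end{equation}
and we write $S$ for the set of solutions.\\

\noindent
Tseng \cite{Tseng} solved \eqref{incl} in Hilbert spaces by adding a
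correction to the forward-backward step. Shehu \cite{Shehu} carried the
method over to 2-uniformly convex and uniformly smooth spaces, such as
$\ell_p$ and $L_p$ with $1<p\le2$. He proved weak convergence when $J$ is
weakly sequentially continuous, and added a Halpern step to obtain strong
convergence. Related weak convergence theorems are given in \cite{BC,KKT}.\\

\noindent
Some modification is needed for strong convergence even in Hilbert spaces.
G\"uler \cite{Guler} showed that proximal point iterates may converge only
weakly, and Bauschke and Tung \cite{BT} recently showed the same for their
Ces\`aro means. These examples are nonlinear, and with a constant step-size
they have to be. If $A$ and $B$ are linear, one step of Tseng's method in a
Hilbert space is a linear, nonexpansive and asymptotically regular map, so
its powers converge strongly \cite{BBR}. In Banach spaces there is also a
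positive result: the Landweber iteration for linear equations converges
strongly, although it involves the nonlinear map $J$ \cite{SLS}. It is
therefore natural to ask:
\begin{quote}
\emph{If $A$ and $B$ are linear, does the algorithm of \cite{Shehu}
converge strongly without the Halpern step?}
\end{quote}

\noindent
We have not found this question in the literature. In this paper, we first
show that the answer is yes if $A+B$ is angle-bounded
(Theorem~\ref{th:pos}). We next show that it is no in $\ell_p$ for every
$1<p<2$ (Theorem~\ref{th:lp}). The operator can be skew. It can also be
strictly monotone and cocoercive, and satisfy the angle condition with an
exponent arbitrarily close to the right one. Averaging does not restore
strong convergence. We then prove that the weak limit in $\ell_p$ can differ
from the limit of the generalized projections onto $S$
(Theorem~\ref{th:limit}), and that in $L_p[0,1]$ a weak limit need not exist
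(Theorem~\ref{th:Lp}). Finally, we apply the results to quadratic
minimization and to bilinear games.

\section{Preliminaries}
\noindent
Let $E$ be 2-uniformly convex and uniformly smooth. Then $J$ is a
homeomorphism onto $E^*$, and $J^{-1}$ is the duality mapping of $E^*$. Put
$\phi(x,y):=\|x\|^2-2\ip{Jy}{x}+\|y\|^2$. As in \cite{Shehu}, fix constants
$\mu,\kappa$ such that, for $x,y\in E$ and $u,v\in E^*$,
\[
\|x-y\|^2\le\mu\,\phi(x,y),\qquad
\|u+v\|^2\le\|u\|^2+2\ip{v}{J^{-1}u}+2\kappa^2\|v\|^2 .
\]
If $S$ is a closed subspace, the generalized projection $\Pi_Sx$ is the
unique $z\in S$ with $Jx-Jz\in S^\perp$. A linear map $M:E\to E^*$ is
\emph{skew} if $\ip{Mx}{x}=0$ for all $x$, and \emph{cocoercive} if
$\|Mx\|^2\le C\ip{Mx}{x}$ for all $x$. The letter $C$ denotes constants that
may change from line to line.

\begin{dfn}
Let $0<\alpha\le1$. A monotone operator with linear graph is
\emph{$\alpha$-angle-bounded} if, for all $(y,\xi)$ and $(y',\xi')$ in its
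graph,
\[
|\ip{\xi}{y'}|\le C\big(\ip{\xi}{y}\ip{\xi'}{y'}\big)^{\alpha/2}
\big(\|y\|\|y'\|\big)^{1-\alpha}.
\]
The case $\alpha=1$ is the usual angle-boundedness, or sector condition.
\end{dfn}

\noindent
From now on $1<p<2$, $q:=p/(p-1)>2$ and $r:=q-1>1$. Lebesgue spaces are
taken over $\R$ unless stated otherwise. We write
\[
N(u):=|u|^{r-1}u,\qquad (T_\sigma u)(s):=u(s-\sigma),\qquad
g(s):=(2\pi)^{-1/2}e^{-s^2/2},
\]
and $\Phi(s):=\int_{-\infty}^sg$. The map $N:L_q\to L_p$ is of class $C^1$,
with $N'(u)h=r|u|^{r-1}h$, and $J^{-1}u=\|u\|^{2-q}N(u)$ for
$0\ne u\in L_q$. We use three classical facts. The first follows from
H\"older's inequality and approximation by kernels of finite rank.

\begin{lem}\label{HT}
A kernel in $L_q(\R^2)$ defines a compact operator $L_p\to L_q$, whose norm
is at most the $L_q$ norm of the kernel.
\end{lem}

\begin{lem}[Mehler's formula, see \cite{Janson}]\label{Mehler}
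The operator $(\mathcal Of)(s):=\int f(s/r+t/\sqrt r)g(t)\,dt$ is
self-adjoint on $L_2$ of the centered Gaussian measure of variance
$r/(r^2-1)$. The Hermite polynomials of this measure form an orthogonal
eigenbasis, and the one of degree $j$ has eigenvalue $r^{-j}$.
\end{lem}

\begin{lem}[\cite{BDK}]\label{embed}
If $1<p_0<p<2$, then $L_p[0,1]$ is linearly isometric to a subspace of
$L_{p_0}[0,1]$.
\end{lem}

\section{Approximation Method}
\noindent
We study the algorithm of \cite{Shehu} under the following conditions.

\begin{asm}\label{A1}
The space $E$ is 2-uniformly convex and uniformly smooth. The operator $A$
is linear and monotone with $\|A\|\le L$, and $B$ is maximal monotone with
linear graph. In particular, $S$ is a closed subspace.
\end{asm}

\begin{asm}\label{A2}
The step-sizes satisfy $0<a\le\lambda_n\le b$, where
$\sqrt{2\mu}\,\kappa Lb<1$.
\end{asm}

\begin{alg}\label{Alg}
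Choose $x_1\in E$. For $n\ge1$:

\noindent\textbf{Step 1}: Set
$y_n:=(J+\lambda_nB)^{-1}(Jx_n-\lambda_nAx_n)$.

\noindent\textbf{Step 2}: Set
$x_{n+1}:=J^{-1}[Jy_n-\lambda_n(Ay_n-Ax_n)]$.
\end{alg}

\noindent
Our examples are based on the splittings
\begin{equation}\label{split}
A=\theta M,\qquad B=(1-\theta)M,\qquad 0\le\theta\le1,
\end{equation}
of a bounded linear monotone operator $M$. The case $\theta=0$ is the
proximal point algorithm of \cite{KKT}, and $\theta=1$ is mirror-prox
\cite{Nem}. With $u_n=Jx_n$, $v_n=Jy_n$ and $G=J^{-1}$, Step 1 reads
$v_n+(1-\theta)\lambda_nMG(v_n)=u_n-\theta\lambda_nMG(u_n)$. Hence the two
steps together are equivalent to
\begin{equation}\label{dual}
\begin{aligned}
u_{n+1}&=u_n-\lambda_nMG(v_n),\\
v_n&=\theta\big(u_n-\lambda_nMG(u_n)\big)+(1-\theta)u_{n+1}.
\end{aligned}
\end{equation}

\subsection{Convergence Analysis}

\begin{lem}\label{fejer}
Under Assumptions \ref{A1} and \ref{A2}, the element
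$\xi_n:=(Jx_n-Jx_{n+1})/\lambda_n$ belongs to $(A+B)y_n$, and
\[
\|x_{n+1}\|^2\le\|x_n\|^2-(1-2\mu\kappa^2L^2b^2)\phi(y_n,x_n)
-2\lambda_n\ip{\xi_n}{y_n}.
\]
Moreover, $Jx_n-Jx_1\in S^\perp$ for all $n$.
\end{lem}

\begin{proof}
The inclusion and the inequality are obtained in the proof of
\cite[Lem.~3.4]{Shehu}; take $x^*=0$ there. If $z\in S$, then
$\ip{\xi_n}{y_n-tz}\ge0$ for every real $t$, so $\ip{\xi_n}{z}=0$.
\end{proof}

\noindent
The choice of the index $l$ in the next proof is borrowed from the analysis
of the Landweber iteration in \cite{HNS}; see also \cite{SLS}.

\begin{thm}\label{th:pos}
Under Assumptions \ref{A1} and \ref{A2}, suppose that $A+B$ is
$1$-angle-bounded. Then every sequence generated by Algorithm \ref{Alg}
converges strongly to $\Pi_Sx_1$.
\end{thm}

\begin{proof}
Put $d_n:=\ip{\xi_n}{y_n}\ge0$. By Lemma \ref{fejer}, $\|x_n\|$ converges,
$\phi(y_n,x_n)\to0$ and $\sum d_n<\infty$. Given $n\le n'$, choose
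$l\in[n,n']$ with $d_l$ minimal. For $j\in\{n,n'\}$,
\[
|\ip{Jx_j-Jx_l}{y_l}|\le Cb\sum_{i=n}^{n'}\sqrt{d_id_l}
\le Cb\sum_{i\ge n}d_i .
\]
Hence
\[
\phi(y_l,x_j)=\phi(y_l,x_l)+\|x_j\|^2-\|x_l\|^2-2\ip{Jx_j-Jx_l}{y_l}\to0
\]
as $n\to\infty$, uniformly in $n'$. Thus $\{x_n\}$ is a Cauchy sequence. If
$z$ is its limit, then $y_n\to z$ and $\xi_n\to0$. The graph of $A+B$ is
closed, so $z\in S$. Finally, $Jz-Jx_1\in S^\perp$ by Lemma \ref{fejer}.
\end{proof}

\subsection{A Travelling Pulse}
\noindent
The idea of the counterexample is as follows. The recursion \eqref{dual}
discretizes $\dot u=-MG(u)$. We construct a skew operator for which this
equation has a solution of fixed shape, moving to infinity with speed of
order $1/t$. Such a solution converges weakly to zero and has constant norm.
The discretization error at step $n$ is of order $n^{-2}$, and we shall
prove that a true orbit follows the pulse.\\

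\noindent
For $0<\eps<1$ define
\begin{equation}\label{defA}
\psi(s):=g'(s)-e^{(\eps^2-1)/2}\eps^2g'(\eps s),\qquad
(\cA x)(s):=\int e^{-\eps(s+t)}\psi(s-t)x(t)\,dt .
\end{equation}
The kernel of $\cA$ is antisymmetric because $\psi$ is odd. Let
\begin{equation}\label{defk}
k(s):=e^{\eps^2/2}\Big\{g(s+\eps)
+\eps\big[\Phi(s+\eps)-\Phi(\eps s+1)-g(\eps s+1)\big]\Big\}.
\end{equation}
Differentiation gives $k'(s)=e^{-\eps s}\psi(s)$, so
$\cA x=k'*(e^{-2\eps s}x)$. The second term of $\psi$ is chosen so that $k$
vanishes at both ends of the line. Indeed, comparing each value of $\Phi$
with the indicator of $\{s>0\}$, we see that the square bracket in
\eqref{defk} is at most $Ce^{-\eps^2s^2/4}$ in modulus, with $C$ independent
of $\eps$.\\

\noindent
The pulse is a perturbation of the Gaussian solution of $Q=g*Q^r$. That
solution and the Hermite spectrum of its linearization are known from
$p$-adic string theory \cite{BFOW,Minahan}. The factor $m$ below differs
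from $1$ only in Theorem \ref{th:Lp}.

\begin{lem}\label{profile}
There are $\eps\in(0,1)$ and, for every $m$ in a neighborhood of $1$ in
$L_\infty$, a nonzero $C^1$ function $Y_m$ with the following properties.
\begin{itemize}
\item[{\rm(i)}] $Y_m$ and $Y_m'$ are $O(e^{-c|s|})$ for every $c>0$, and
$m\mapsto Y_m$ is continuous into $L_q$.
\item[{\rm(ii)}] If $\int mN(Y_m)Y_m'=0$, then $\cA(mN(Y_m))=Y_m'$.
\end{itemize}
In particular, $\cA N(Y_1)=Y_1'$.
\end{lem}

\begin{proof}
Put $\eps':=2\eps/(r-1)$, $k_\eps:=e^{-\eps's}k$ and $k_0:=g$. The square
bracket in \eqref{defk} contributes to $k_\eps$ a function of $L_{q/2}$ norm
$O(\eps^{1-2/q})$. Since $q>2$, we get $k_\eps\to g$ in $L_{q/2}$ as
$\eps\to0$. By Young's inequality,
$\|k_\eps*x\|_q\le\|k_\eps\|_{q/2}\|x\|_p$.

The function
\[
Q(s):=r^{1/(2r-2)}\exp\Big(-\frac{(r-1)s^2}{2r}\Big)
\]
satisfies $g*Q^r=Q$. Consider the system
\begin{equation}\label{ift}
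Z=k_\eps*(mN(Z))+\ell\,e^{-\eps's}Q',\qquad \int sQ^rZ\,ds=0,
\end{equation}
in the unknown $(Z,\ell)\in L_q\times\R$. At $(\eps,m)=(0,1)$ it has the
solution $(Q,0)$, and its linearization there is
\[
(h,\ell)\mapsto\Big(h-rg*(Q^{r-1}h)-\ell Q',\ \int sQ^rh\,ds\Big).
\]
The convolution term is compact on $L_q$: multiplication by $Q^{(r-1)/2}$
maps $L_q$ to $L_p$, and Lemma \ref{HT} applies to
$g(s-t)Q(t)^{(r-1)/2}$. So the linearization is Fredholm of index zero.

Suppose that $(h,\ell)$ is in its kernel, and write $h=Qf$. The measure
$Q^q\,ds$ is a multiple of the one in Lemma \ref{Mehler}, and
$f\in L_2(Q^q\,ds)$ by H\"older's inequality. Completing the square gives
$g*(Q^rf)=Q\,\mathcal Of$. Therefore
\[
(I-r\mathcal O)f=-\ell\,\frac{r-1}{r}\,s,\qquad \int sfQ^q\,ds=0 .
\]
The kernel of the self-adjoint operator $I-r\mathcal O$ is spanned by $s$.
Hence $\ell=0$, and then $f=0$.

The implicit function theorem now gives a solution $(Z,\ell)$ of
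\eqref{ift} that depends continuously on $(\eps,m)$ near $(0,1)$,
$\eps\ge0$. Put $Y:=e^{\eps's}Z$. As $(\eps,m)\to(0,1)$,
\begin{equation}\label{nonzero}
\int mN(Y)Q''=\int mN(Z)e^{r\eps's}Q''\to-r\int Q^{r-1}(Q')^2<0 .
\end{equation}
Fix a small $\eps>0$ and a neighborhood of $m=1$ on which this integral is
nonzero, and let $Y_m:=Y$. In particular, $Y_m\ne0$.

We prove (i). Since $k_\eps\in L_q$, \eqref{ift} shows that
$Z\in C_0(\R)$, and that $Z$ depends continuously on $m$ in the supremum
norm. Let $c>0$, $R\ge1$ and $\omega_R(s):=\min\{e^{c|s|},R\}$. As
$\omega_R(s)\le e^{c|s-t|}\omega_R(t)$ and $k_\eps$ has Gaussian tails,
\[
\|\omega_RZ\|_\infty\le C_c\big\|\omega_R|Z|^r\big\|_\infty+C_c
\]
with $C_c$ independent of $R$. Outside a bounded interval we have
$C_c|Z|^{r-1}\le1/2$, so $\|\omega_RZ\|_\infty$ is bounded independently of
$R$. Thus $Z=O(e^{-c|s|})$, uniformly for $m$ in compact sets. This gives
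the decay of $Y_m$ and its continuity in $m$. Since $r\eps'-2\eps=\eps'$,
\eqref{ift} reads $Y=k*(e^{-2\eps s}mN(Y))+\ell Q'$. Consequently
\begin{equation}\label{Yprime}
Y'=\cA(mN(Y))+\ell Q'',
\end{equation}
and $Y'$ has the stated decay as well.

Multiply \eqref{Yprime} by $mN(Y)$ and integrate. By antisymmetry,
$\int mN(Y)Y'=\ell\int mN(Y)Q''$. In view of \eqref{nonzero}, the hypothesis
of (ii) forces $\ell=0$. That hypothesis holds for $m=1$, because
$N(Y)Y'=(|Y|^q)'/q$.
\end{proof}

\noindent
We keep this $\eps$ from now on. With $\gamma:=4\eps/(r-1)$ and
$w(s):=\max\{1,e^{-\gamma s}\}$, define Banach spaces $X\subset L_q$ and
$W\subset L_p$ by the norms
\[
\|u\|_X:=\|wu\|_q,\qquad \|x\|_W:=\|w^rx\|_p .
\]
The map $N:X\to W$ is of class $C^1$. The translations form a strongly
continuous group on both spaces. They are contractions on $X$ for
$\sigma\ge0$, because $w$ is nonincreasing.\\

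\noindent
We next compress $\cA$ to a sequence space. Divide each interval $[j,j+1)$,
$j=0,1,\dots$, into $2^j$ equal cells. Let $P$ replace a function by its
mean on each cell, and by zero on $(-\infty,0)$. Then $D_p:=P(L_p)$ is
isometric to $\ell_p$, its dual is $D_q:=P(L_q)$, and its duality mapping is
the restriction of that of $L_p$. Define
\begin{equation}\label{defM}
M_0:=P\cA P,\qquad
M_\alpha:=M_0+P\mathcal R_{\eps/\alpha}P\quad(1/2\le\alpha<1),
\end{equation}
where $\mathcal R_\eta$ is the integral operator with kernel
$e^{-\eta(s+t)-(s-t)^2}$.

\begin{lem}\label{operators}
Let $M$ be one of the operators \eqref{defM}, and put
$M^{(\sigma)}:=e^{2\eps\sigma}T_{-\sigma}MT_\sigma$.
\begin{itemize}
\item[{\rm(i)}] The operators $M:L_p\to L_q$ and $\cA:W\to X$ are compact.
There is $\beta_0\in(0,2\eps]$ such that
$\|M^{(\sigma)}-\cA\|_{W\to X}\le Ce^{-\beta_0\sigma}$ for $\sigma\ge0$.
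\item[{\rm(ii)}] On $D_p$, the operator $M_0$ is skew. For
$1/2\le\alpha<1$, the operator $M_\alpha$ is strictly monotone, cocoercive
and $\alpha$-angle-bounded.
\end{itemize}
\end{lem}

\begin{proof}
(i) Put $\mathcal E(s,t):=e^{-2\eps t-(\gamma+1)|s-t|}$. The kernel of $\cA$
and its gradient are bounded by $C\mathcal E$, and $\mathcal E$ varies by at
most a constant factor on unit squares. Also
\begin{equation}\label{env}
w(s)\mathcal E(s,t)w(t)^{-r}\le e^{-|s-t|-2\eps|t|}.
\end{equation}
The kernel of $M$ is supported in $[0,\infty)^2$, where $w=1$, and is
bounded by $C\mathcal E$. So Lemma \ref{HT} gives both compactness
statements.

The kernel of $M_0^{(\sigma)}$ is that of $\cA$, averaged over products of
cells translated by $-\sigma$, and set to zero outside
$[-\sigma,\infty)^2$. On $\Omega:=[-\sigma/2,\infty)^2$ these cells have
length at most $2^{1-\sigma/2}$. The two kernels therefore differ by at most
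$C2^{-\sigma/2}\mathcal E$ on $\Omega$, and by at most $C\mathcal E$
elsewhere. With $\eta=\eps/\alpha>\eps$, the additional kernel in
$M_\alpha^{(\sigma)}$ is supported in $\{t\ge-\sigma\}$ and is bounded by
$Ce^{-2(\eta-\eps)(t+\sigma)}\mathcal E$. It is thus at most
$Ce^{-(\eta-\eps)\sigma}\mathcal E$ on $\Omega$, and at most $C\mathcal E$
elsewhere. Outside $\Omega$ we have $|t|\ge\sigma/4$ or $|s-t|\ge\sigma/4$,
so the $L_q$ norm there of the right side of \eqref{env} is exponentially
small in $\sigma$. Lemma \ref{HT} gives the estimate.

(ii) The kernel of $M_0$ is antisymmetric. For $x\in D_p$ and $\eta\ge0$ put
$\varphi(s):=e^{-2s^2}$ and
\[
|x|_\eta:=\|e^{-\eta s}(\varphi*x)\|_2
=\|(e^{-\eta s}\varphi)*(e^{-\eta s}x)\|_2 .
\]
This is a norm, since convolution with a Gaussian is injective. Young's
inequality gives $|x|_\eta\le C\|x\|$, because $x$ is supported in
$[0,\infty)$. A Gaussian integral gives
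$\ip{\mathcal R_\eta x}{x}=c_\eta|x|_\eta^2$ with $c_\eta>0$. If
$\eta_1,\eta_2\ge0$ and $\eta_1+\eta_2=2\eps$, then
\[
\ip{M_0x}{z}=\int\big[(e^{(\eta_2-\eps)s}\psi)*(e^{-\eta_1s}x)\big]\,
e^{-\eta_2s}z\,ds .
\]
At frequency $\zeta$, the Fourier transform of $e^{(\eta_2-\eps)s}\psi$ is
$O(e^{-\zeta^2/4})$, while that of $e^{-\eta_is}\varphi$ has modulus equal
to a positive multiple of $e^{-\zeta^2/8}$. Plancherel's theorem, applied
first to compactly supported $x$ and $z$, yields
\begin{equation}\label{planch}
|\ip{M_0x}{z}|\le C|x|_{\eta_1}|z|_{\eta_2}.
\end{equation}
Now let $\eta=\eps/\alpha\le2\eps$. Then
$\ip{M_\alpha x}{x}=c_\eta|x|_\eta^2$, which proves strict monotonicity, and
$|\ip{\mathcal R_\eta x}{z}|\le c_\eta|x|_\eta|z|_\eta$. Taking
$\eta_1=\eta$ in \eqref{planch}, we get $\|M_\alpha x\|\le C|x|_\eta$, which
is cocoercivity. Finally, both $|x|_\eps$ and $|x|_\eta$ are at most
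$C|x|_\eta^\alpha\|x\|^{1-\alpha}$, since H\"older's inequality gives
$|x|_\eps\le|x|_\eta^\alpha|x|_0^{1-\alpha}$. Taking $\eta_1=\eta_2=\eps$ in
\eqref{planch} proves $\alpha$-angle-boundedness.
\end{proof}

\noindent
The next lemma produces an exact orbit that follows the pulse. Its proof
uses the Lyapunov--Perron method from stable manifold theory, so the pulse
does not have to be stable.

\begin{lem}\label{shadow}
Let $M$ be one of the operators \eqref{defM}, and let $Y$ be one of the
functions $Y_m$. Suppose that $G:L_q\to L_p$ commutes with translations, is
of class $C^1$ from $X$ to $W$ near $Y$, and satisfies $\cA G(Y)=c_0Y'$ with
$c_0>0$. Let $\theta\in[0,1]$, $0<a\le\lambda_n\le b$ and $\delta>0$. Then
there are $u_n,v_n\in D_q$ satisfying \eqref{dual}, and numbers
$\sigma_n\ge0$, such that
\begin{equation}\label{sigma}
e^{2\eps\sigma_{n+1}}-e^{2\eps\sigma_n}=2\eps c_0\lambda_n,
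\end{equation}
both $T_{-\sigma_n}u_n$ and $T_{-\sigma_n}v_n$ converge to $Y$ in $X$, and
$\sup_n\|T_{-\sigma_n}u_n-Y\|_X\le\delta$.
\end{lem}

\begin{proof}
Replacing $G$ by $G/c_0$ and $\lambda_n$ by $c_0\lambda_n$, we may assume
that $c_0=1$. We take $\sigma_1$ large and define $\sigma_n$ by
\eqref{sigma}. Then $\sigma_n\to\infty$ and
\begin{equation}\label{mesh}
0<\sigma_{n+1}-\sigma_n\le be^{-2\eps\sigma_n}\le1 .
\end{equation}
In this proof norms are those of $X$, and constants do not depend on
$\sigma_1$.

\emph{Step 1: the linearized equation.} The operator $K:=\cA G'(Y)$ is
compact on $X$. Let $U(\tau)$ be the strongly continuous group generated by
$-\partial_s+K$. By Duhamel's formula,
$U(1)-T_1=\int_0^1T_{1-\tau}KU(\tau)\,d\tau$. This operator is compact,
because the integrands map the unit ball into one fixed compact set. Since
$\|T_1\|\le1$, the analytic Fredholm theorem shows that the spectrum of
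$U(1)$ is discrete in $\{|z|>1\}$. Choose $\beta\in(0,\beta_0)$ such that the
circle $|z|=e^\beta$ misses the spectrum. Let $\Gamma_-$ and $\Gamma_+$ be
the spectral projections for the inside and the outside of this circle. They
are real and commute with $U$, and for some $\beta_1>0$,
\[
\|U(\tau)\Gamma_-\|\le Ce^{(\beta-\beta_1)\tau},\qquad
\|U(-\tau)\Gamma_+\|\le Ce^{-(\beta+\beta_1)\tau}\qquad(\tau\ge0).
\]
We work in the Banach space of measurable $f:[\sigma_1,\infty)\to X$ with
finite norm
$[f]:=\operatorname*{ess\,sup}_\sigma e^{\beta\sigma}\|f(\sigma)\|$. Define
\[
h_f(\sigma):=\int_\sigma^\infty U(\tau-\sigma)\Gamma_-f(\tau)\,d\tau
-\int_{\sigma_1}^\sigma U(\tau-\sigma)\Gamma_+f(\tau)\,d\tau .
\]
Then $h_f$ is continuous, $[h_f]\le C[f]$, and
$\frac{d}{d\sigma}\big(U(\sigma)h_f(\sigma)\big)=-U(\sigma)f(\sigma)$ almost
everywhere. Duhamel's formula also gives
$\frac{d}{d\sigma}T_\sigma U(-\sigma)x=-T_\sigma KU(-\sigma)x$ for every
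$x\in X$. Hence $u(\sigma):=T_\sigma(Y+h_f(\sigma))$ is locally absolutely
continuous, and
\begin{equation}\label{uprime}
\frac{du}{d\sigma}=-T_\sigma\big(Y'+Kh_f(\sigma)+f(\sigma)\big).
\end{equation}

\emph{Step 2: the discretization error.} Let $[f]\le1$. Put
$u_n:=u(\sigma_n)$, and define $v_n$ by the second equation in \eqref{dual}.
For $\sigma\in[\sigma_n,\sigma_{n+1})$ put $V_f(\sigma):=T_{-\sigma}v_n$.
Then $V_f=Y+h_f+\Delta_f$, where
\begin{align*}
\Delta_f(\sigma)={}&\theta\,T_{-\sigma}(u_n-u(\sigma))
+(1-\theta)T_{-\sigma}(u_{n+1}-u(\sigma))\\
&-\theta\lambda_ne^{-2\eps\sigma_n}T_{\sigma_n-\sigma}M^{(\sigma_n)}
G\big(Y+h_f(\sigma_n)\big).
\end{align*}
The first two terms are estimated by integrating \eqref{uprime} over an
interval whose length is bounded by \eqref{mesh}. In the third,
$M^{(\sigma_n)}$ is uniformly bounded and $G$ is Lipschitz near $Y$. For
large $\sigma_1$ and $[f],[\tilde f]\le1$ we obtain
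\begin{equation}\label{err}
\|\Delta_f(\sigma)\|\le Ce^{-2\eps\sigma},\qquad
[\Delta_f-\Delta_{\tilde f}]\le Ce^{-2\eps\sigma_1}[f-\tilde f].
\end{equation}

\emph{Step 3: the fixed point.} Define
\[
\Psi f(\sigma):=M^{(\sigma)}G(V_f(\sigma))-Y'-Kh_f(\sigma).
\]
Since $Y'=\cA G(Y)$, Lemma \ref{operators}(i) and \eqref{err} give
$[\Psi0]\le Ce^{-(\beta_0-\beta)\sigma_1}$. Moreover,
\[
\Psi f-\Psi\tilde f=(K_\sigma-K)(h_f-h_{\tilde f})
+K_\sigma(\Delta_f-\Delta_{\tilde f}),
\]
where $K_\sigma:=M^{(\sigma)}\int_0^1G'(tV_f+(1-t)V_{\tilde f})\,dt$. As
$\sigma_1\to\infty$, we have $V_f\to Y$ and hence $\|K_\sigma-K\|\to0$,
uniformly in $\sigma\ge\sigma_1$, $f$ and $\tilde f$. For large $\sigma_1$,
therefore, $[\Psi0]\le1/2$ and $\Psi$ is $1/2$-Lipschitz on the unit ball. So
$\Psi$ has a fixed point $f$ in that ball.

For this $f$ and $\sigma\in[\sigma_n,\sigma_{n+1})$, \eqref{uprime} becomes
\[
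\frac{du}{d\sigma}=-T_\sigma M^{(\sigma)}G(T_{-\sigma}v_n)
=-e^{2\eps\sigma}MG(v_n).
\]
Integrating and using \eqref{sigma}, we get the first equation in
\eqref{dual}. The stated limits and the bound by $\delta$ follow from
\eqref{err} and $\|h_f(\sigma)\|\le Ce^{-\beta\sigma}$, with $\sigma_1$
large. In particular, $u_n\rightharpoonup0$ in $L_q$. Since $M$ takes values
in $D_q$, the sequence $(I-P)u_n$ is constant, and so it is zero. Thus
$u_n,v_n\in D_q$.
\end{proof}

\subsection{Failure of Convergence}
\noindent
We can now answer the question of the Introduction.

\begin{thm}\label{th:lp}
Let $1<p<2$ and $E=\ell_p$. There is a compact skew linear operator
$M:E\to E^*$ with the following property. For every splitting \eqref{split},
all step-sizes satisfying Assumption \ref{A2} and every $\delta\in(0,1)$,
there is $x_1\ne0$ for which Algorithm \ref{Alg} satisfies:
\begin{itemize}
\item[{\rm(i)}] $x_n\rightharpoonup0$ and $\|Mx_n\|=O(1/n)$;
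\item[{\rm(ii)}] $\operatorname{dist}(x_n,S)=\|x_n\|\ge(1-\delta)\|x_1\|$
for all $n$;
\item[{\rm(iii)}] the averages
$\sum_{j\le n}\lambda_jx_j/\sum_{j\le n}\lambda_j$ do not converge strongly,
and neither do the corresponding averages of the $y_j$.
\end{itemize}
For each $\alpha\in[1/2,1)$, the same holds for a compact linear operator
that is strictly monotone, cocoercive and $\alpha$-angle-bounded. In that
case $S=\{0\}$.
\end{thm}

\begin{proof}
Identify $E$ with $D_p$, and take $M=M_0$ or $M=M_\alpha$. The properties of
$M$ are given by Lemma \ref{operators}. Apply Lemma \ref{shadow} with
$Y=Y_1$, $G=J^{-1}$ and $c_0=\|Y\|_q^{2-q}$. By \eqref{dual}, the points
$x_n:=G(u_n)$ and $y_n:=G(v_n)$ are the iterates of Algorithm \ref{Alg}.
Both $T_{-\sigma_n}x_n$ and $T_{-\sigma_n}y_n$ converge to $G(Y)$ in $W$, so
$x_n,y_n\rightharpoonup0$. Furthermore,
$Mx_n=e^{-2\eps\sigma_n}T_{\sigma_n}M^{(\sigma_n)}T_{-\sigma_n}x_n$, and
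$e^{-2\eps\sigma_n}=O(1/n)$ by \eqref{sigma}. This proves (i).

If the tolerance in Lemma \ref{shadow} is small enough, all the norms
$\|x_n\|=\|u_n\|_q$ are so close to $\|Y\|_q$ that
$\|x_n\|\ge(1-\delta)\|x_1\|>0$. For $z\in S$, the sequence $\ip{u_n}{z}$ is
constant by Lemma \ref{fejer} and tends to zero, so it vanishes. Hence
$\|x_n\|\|x_n-z\|\ge\ip{u_n}{x_n-z}=\|x_n\|^2$, which proves (ii).

Let $\bar x_n$ be either of the averages in (iii). Then
$\bar x_n\rightharpoonup0$. Since
$c_0\lambda_j=\int_{\sigma_j}^{\sigma_{j+1}}e^{2\eps\sigma}d\sigma$ and
$\sigma_{j+1}-\sigma_j\to0$, we have, in $L_p$,
\[
T_{-\sigma_{n+1}}\bar x_n\to
2\eps\int_0^\infty e^{-2\eps\tau}T_{-\tau}G(Y)\,d\tau
=2\eps(2\eps-\partial_s)^{-1}G(Y)\ne0 .
\]
Thus $\|\bar x_n\|$ has a positive limit, and (iii) follows.
\end{proof}

\noindent
In a Hilbert space, a linear problem always selects the solution nearest to
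$x_1$. In $\ell_p$, the pulse can change the selected solution.

\begin{thm}\label{th:limit}
Let $1<p<2$. There is a compact skew linear operator on $\ell_p$ such that,
for every splitting \eqref{split} and all step-sizes satisfying Assumption
\ref{A2}, some orbit of Algorithm \ref{Alg} converges weakly to a point
other than $\lim_n\Pi_Sx_n=\Pi_Sx_1$.
\end{thm}

\begin{proof}
On $\R\oplus_pD_p\cong\ell_p$ take the operator $(t,x)\mapsto(0,M_0x)$, so
that $S=\R\times\ker M_0$. Here $J^{-1}(1,u)=c(u)(1,N(u))$ with
$c(u):=(1+\|u\|_q^q)^{2/q-1}$. Apply Lemma \ref{shadow} with $Y=Y_1$ and
$G(u)=c(u)N(u)$. Then $x_n:=J^{-1}(1,u_n)$ is an orbit, and
$x_n\rightharpoonup(c(Y),0)$ with $c(Y)<1$. As in the previous proof, $u_n$
annihilates $\ker M_0$. So $Jx_n-J(1,0)\in S^\perp$, that is,
$\Pi_Sx_n=(1,0)$ for all $n$.
\end{proof}

\begin{rem}
Theorem 3.6 of \cite{Shehu} identifies the weak limit as $\lim_n\Pi_Sx_n$
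when $J$ is weakly sequentially continuous, and $\ell_p$ is offered there as
an example of such a space. For $p\ne2$ this continuity holds for the
duality mapping with gauge $t^{p-1}$, but not for the normalized one
\cite{XKY}: the unit vectors satisfy
$J(e_1+e_n)\rightharpoonup2^{2/p-1}e_1$. Theorem \ref{th:limit} shows that
the conclusion also fails in $\ell_p$, $1<p<2$.
\end{rem}

\noindent
Finally, we let the position of the pulse rotate another component of the
iterate. This destroys weak convergence.

\begin{thm}\label{th:Lp}
Let $1<p_0<2$.
\begin{itemize}
\item[{\rm(i)}] There are a closed subspace $F$ of $L_{p_0}[0,1]$ and a
compact skew linear operator $\widehat M:F\to F^*$ such that, for every
splitting \eqref{split} of $\widehat M$ and all step-sizes satisfying
Assumption \ref{A2}, some orbit of Algorithm \ref{Alg} has uncountably many
weak cluster points.
\item[{\rm(ii)}] The same conclusion holds in $L_{p_0}[0,1]$ itself, with
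$A=0$ and a fixed maximal monotone operator $B$ with linear graph.
\end{itemize}
\end{thm}

\begin{proof}
(i) Fix $p\in(p_0,2)$. Let $q_0$ be conjugate to $p_0$, and put
$d:=q_0/q-1>0$. Let $\T$ be the circle with normalized measure, and
\[
F:=L_{p_0}(\T;\R\oplus_pL_p),\qquad F^*=L_{q_0}(\T;\R\oplus_qL_q).
\]
By Lemma \ref{embed}, $F$ is isometric to a subspace of
$L_{p_0}(\T\times[0,1])\cong L_{p_0}[0,1]$.

Choose $\nu>0$ so small that $I_0:=\int|Y_1|^qe^{i\nu s}ds\ne0$. For a
number $\rho\in[0,1/2]$ to be fixed below, put
$\Lambda(\omega,s):=1+\rho\cos(\nu s-\omega)$. Define $\iota:L_q\to F^*$ by
$(\iota u)(\omega):=(0,\Lambda(\omega,\cdot)^{1/q}u)$. Let
$\mathbf e\in F^*$ be the constant function $(1,0)$, and let
$\widehat M:=\iota M_0\iota^*$, which is compact and skew. With
\[
H_u(\omega):=1+\int\Lambda(\omega,s)|u(s)|^q\,ds,
\]
the duality mapping of $F^*$ is given at $\mathbf e+\iota u$ by
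\begin{equation}\label{JF}
J^{-1}(\mathbf e+\iota u)(\omega)=\|\mathbf e+\iota u\|^{2-q_0}H_u(\omega)^d
\big(1,\Lambda(\omega,\cdot)^{r/q}N(u)\big).
\end{equation}
Therefore $G(u):=\iota^*J^{-1}(\mathbf e+\iota u)=\widehat m_uN(u)$, where
\[
\widehat m_u(s):=\|\mathbf e+\iota u\|^{2-q_0}
\int_\T H_u(\omega)^d\Lambda(\omega,s)\,d\omega .
\]
Since $H_{T_\sigma u}(\omega)=H_u(\omega-\nu\sigma)$ and
$\|\mathbf e+\iota u\|^{q_0}=\int_\T H_u^{d+1}$, the map $G$ commutes with
translations. It is of class $C^1$ from $X$ to $W$, because $H_u\ge1$ and
$u\mapsto H_u$ is of class $C^1$ into $C(\T)$.

We now find a pulse for $G$. For $m=1+c\cos(\nu s-\chi)$ put
$I(c,\chi):=\int|Y_m|^qe^{i\nu s}ds$. By Lemma \ref{profile}(i), $I$ is
continuous and tends to $I_0$ as $c\to0$, uniformly in $\chi$. For small
$c>0$, a continuous branch of $\chi\mapsto\arg I(c,\chi)$ thus maps
$[\arg I_0-1,\arg I_0+1]$ into itself. Let $\chi$ be a fixed point, and write
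$Y=Y_m$ and $I=I(c,\chi)=|I|e^{i\chi}$. Then
\[
\int mN(Y)Y'=\frac{c\nu}{q}\int|Y|^q\sin(\nu s-\chi)\,ds=0,
\]
so $\cA(mN(Y))=Y'$ by Lemma \ref{profile}(ii). Also
\begin{equation}\label{HY}
H_Y(\omega)=1+\|Y\|_q^q+\rho|I|\cos(\omega-\chi).
\end{equation}
Hence $\widehat m_Y$ is a positive multiple of
$1+c^*(\rho)\cos(\nu s-\chi)$, where
\[
c^*(\rho):=\rho\,\frac{\int_\T H_Y(\omega)^d\cos(\omega-\chi)\,d\omega}
{\int_\T H_Y(\omega)^d\,d\omega}.
\]
This function is continuous and vanishes at $0$. It is positive for
$\rho>0$, because $H_Y^d$ is then a strictly increasing function of
$\cos(\omega-\chi)$. As $c\to0$ we have $\|Y\|_q\to\|Y_1\|_q$ and
$|I|\to|I_0|$, so $c^*(1/2)$ has a positive limit. Fix $c>0$ so small that
$c<c^*(1/2)$, and then fix $\rho\in(0,1/2)$ with $c^*(\rho)=c$. Now
$\widehat m_Y=c_0m$ with $c_0>0$, so $\cA G(Y)=c_0Y'$.

Let $u_n,v_n$ be given by Lemma \ref{shadow} with $M=M_0$. Then
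$\mathbf e+\iota u_n$ and $\mathbf e+\iota v_n$ satisfy \eqref{dual} for
$\widehat M$ and $J^{-1}$. So $x_n:=J^{-1}(\mathbf e+\iota u_n)$ is a bounded
orbit in $F$. By \eqref{JF}, its first component is
\[
\|\mathbf e+\iota Y\|^{2-q_0}H_Y(\omega-\nu\sigma_n)^d+o(1),
\]
uniformly in $\omega$. Since $\sigma_n\to\infty$ and
$\sigma_{n+1}-\sigma_n\to0$, every point of $\T$ is a cluster point of
$\nu\sigma_n$. By \eqref{HY}, distinct rotations of $H_Y^d$ are distinct
functions. By reflexivity, each of them gives a different weak cluster point
of $\{x_n\}$.

(ii) Regard $F$ as a subspace of $E=L_{p_0}[0,1]$. Put
$Bx:=\{\xi\in E^*:\xi|_F=\widehat Mx\}$ for $x\in F$, and $Bx:=\emptyset$
otherwise. This operator is monotone and has linear graph. If $(z,\zeta)$ is
monotonically related to its graph, then $B0=F^\perp$ forces $z\in F$.
Testing with $z+tx$, $x\in F$, and letting $t\to0$ then gives
$\zeta|_F=\widehat Mz$. So $B$ is maximal. For $x\in F$, the restriction of
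$J_Ex$ to $F$ is $J_Fx$. The orbit in (i) with $\theta=0$ therefore satisfies
$J_Ex_n\in J_Ex_{n+1}+\lambda_nBx_{n+1}$, which is Algorithm \ref{Alg} in $E$
with $A=0$.
\end{proof}

\section{Application}
\noindent
We compare the two basic linear problems of optimization. The first is
\begin{equation}\label{quad}
\min_{x\in V}\tfrac12\ip{Ax}{x},
\end{equation}
where $V$ is a closed subspace of $E$ and $A:E\to E^*$ is bounded, linear,
symmetric and monotone. This is \eqref{incl} with $B$ the normal cone
of $V$.

\begin{thm}
For problem \eqref{quad}, under Assumptions \ref{A1} and \ref{A2}, Algorithm
\ref{Alg} converges strongly to $\Pi_Sx_1$.
\end{thm}

\begin{proof}
If $\xi\in(A+B)y$ and $y'\in V$, then $\ip{\xi}{y'}=\ip{Ay}{y'}$. By the
Cauchy--Schwarz inequality, $A+B$ is $1$-angle-bounded, and Theorem
\ref{th:pos} applies.
\end{proof}

\noindent
The second is the bilinear game
\begin{equation}\label{game}
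\min_{x\in\ell_p}\max_{z\in\ell_p}\ip{Mz}{x}.
\end{equation}
This is \eqref{incl} on $\ell_p\oplus_2\ell_p$ with $A(x,z)=(Mz,-M^*x)$ and
$B=0$.

\begin{thm}
Let $1<p<2$. There is a compact linear $M:\ell_p\to\ell_q$ such that, for
all step-sizes satisfying Assumption \ref{A2}, mirror-prox for \eqref{game}
has an orbit with the following properties. Its duality gap over any fixed
pair of balls centered at zero is $O(1/n)$, its distance from the set of
saddle points is bounded away from zero, and its $\lambda_n$-weighted
averages do not converge strongly.
\end{thm}

\begin{proof}
Take the skew operator $M$ and the orbit $\{x_n\}$ of Theorem \ref{th:lp}
with $\theta=1$. Then $A(x,x)=(Mx,Mx)$ and $J(x,x)=(Jx,Jx)$, so $(x_n,x_n)$
is a mirror-prox orbit. The saddle points form $\ker M\times\ker M$, and the
gap over balls of radius $R$ equals $2R\|Mx_n\|$. The three claims follow
from Theorem \ref{th:lp}.
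\end{proof}

\section{Conclusion}
\noindent
Linearity does not ensure that Tseng's algorithm converges strongly in
$\ell_p$, or even weakly in $L_p[0,1]$, when $1<p<2$. A modification such as
the Halpern step of \cite{Shehu} is therefore needed already for bilinear
games. Among the conditions of $\alpha$-angle-boundedness, only $\alpha=1$
makes it unnecessary. The following questions remain open.
\begin{itemize}
\item Our operators are explicit and independent of the step-sizes, but the
starting points are neither. Can the set of bad starting points have
nonempty interior?
\item The construction needs $q>2$. Does the proximal point algorithm also
fail for a linear problem in $\ell_p$ with $p>2$?
\item Does strong convergence for all linear problems, with constant
admissible step-sizes, characterize Hilbert spaces among the
infinite-dimensional spaces of Assumption \ref{A1}?
\end{itemize}

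\end{document}
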